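# Prediction Games with Class-Dependent Costs Can Require Near-Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a prediction game, a learner chooses a classifier while an adversary perturbs the data. Großhans and Scheffer proposed a linear perturbation model so that equilibrium points could be computed on parallel nodes. We study the worst-case communication that this requires. We consider logistic losses, perturbation matrices of Frobenius norm at most a fixed $r<1$, and accuracy and regularization parameters that may be inverse polynomial in the sample size $n$. If the adversary weights the two classes differently, every protocol needs $n/(\log n)^{O(1)}$ bits, even in a certain fixed dimension, with randomly allocated instances and any number of rounds. If the weights are equal, $O(\log^3 n)$ bits suffice for any fixed dimension and number of nodes. For an adversary who cares only about spam, the same upper bound holds under the older, instance-wise perturbation model.

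## 1 Introduction

A spam filter is applied to messages whose authors want to defeat it. *Static prediction games* describe this situation by giving the learner and the data generator individual cost functions and letting them act simultaneously [5]. Training then amounts to finding a Nash equilibrium.

Ordinary convex learning is well suited to distributed data. Models trained on separate batches can be averaged [18]. If the nodes may interact, a convex objective in fixed dimension can be minimized to accuracy $\epsilon$ with a number of bits that is polylogarithmic in $1/\epsilon$ [16]. Lower bounds for convex problems accordingly depend on dimension, precision, or conditioning [3,17].

Großhans and Scheffer [12] set out to parallelize prediction games as well. To this end, they replace the instance-wise perturbations of [5] with a single map $\mathbf x\mapsto\mathbf x+\mathbf A\mathbf x$. They prove that the equilibrium is unique if the two losses have equal curvature and the regularization is strong enough. In their experiments, the average of the batch equilibria is not an equilibrium. This raises the question of how far better aggregation, or more synchronization, could carry their approach.

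We show that it cannot be extended to all logistic games. When the data generator's costs for spam and for legitimate messages differ, by however small a fixed factor, finding an equilibrium to inverse polynomial accuracy can require $n/(\log n)^{O(1)}$ bits. Broadcasting the whole sample takes $O(n\log n)$ bits, so the bound is tight up to polylogarithmic factors. The hard games are weakly regularized and have a bounded perturbation matrix. On the same data, logistic regression, best responses, and the evaluation of a proposed equilibrium take $O(\log^2 n)$ bits.

Two upper bounds locate the source of the difficulty. With equal costs, polylogarithmic communication suffices without the regularization condition of [12]. For a data generator who ignores legitimate messages, it also suffices under instance-wise perturbations. For this adversary, the model introduced for the sake of parallelization needs exponentially more communication than its predecessor.

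Communication lower bounds are known for Brouwer fixed points [15,9] and for general games in which each party holds one player's payoffs [4,11]. PPAD-hardness is known for performative prediction [2]. In our setting, the losses are fixed and public, and the nodes hold random parts of one sample.

We reduce from the End-of-Line problem of Göös and Rubinstein [11], whose lower bound uses the lifting theorem of [10]. The closest technique is Mehta's [14], who evaluates a circuit by a parameterized linear program and feeds two outputs back through a low-rank bimatrix game. Planar embeddings of End-of-Line are due to Chen and Deng [7], the use of shifted copies of a circuit comes from [8], and lower bounds under random allocation were studied in [6]. Our upper bounds resemble the binary search for rank-one games [1]. The main new step is to realize a circuit, together with its feedback, by unweighted logistic training instances in fixed dimension.

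Section 2 defines the game and the communication model. Section 3 shows that equilibrium points can evaluate circuits, and Section 4 derives the lower bound. Section 5 gives the upper bounds, and Section 6 concludes.

## 2 Problem Setting and Communication Model

The sample consists of instances $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ with labels $y_i=+1$ (*spam*) or $y_i=-1$ (*ham*). With $\ell(z)=\ln(1+e^z)$, the losses of learner and data generator are

$$\ell_f(z,y)=\ell(-yz),\qquad \ell_g(z,y)=c_y\,\ell(z).$$

These are the logistic losses of [5] with class-dependent cost factors. The factors $c_-,c_+$ are fixed nonnegative integers, not both zero. Rational factors reduce to this case by scaling. If $c_-=c_+$, the curvature condition of [12] holds after scaling. If $c_-=0$, the data generator cares only about spam.

The learner chooses $\mathbf w$, and the data generator chooses $\mathbf A$. Instance $\mathbf x$ then receives the *score* $\mathbf v^\mathsf T\mathbf x$, where $\mathbf v=\mathbf w+\mathbf A^\mathsf T\mathbf w$. The costs are those of [12], up to a factor of two in the definition of $\rho_f$:

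$$\hat\theta_f=\frac1n\sum_{i}\ell_f(\mathbf v^\mathsf T\mathbf x_i,y_i)+\frac{\rho_f}2\|\mathbf w\|^2,\qquad \hat\theta_g=\frac1n\sum_{i}\ell_g(\mathbf v^\mathsf T\mathbf x_i,y_i)+\frac{\rho_g}2\|\mathbf A\|_F^2 .$$

For a fixed *budget* $0<r<1$, the action spaces are

$$\mathcal W=\{\mathbf w:\|\mathbf w\|^2\le 2/\rho_f\},\qquad \mathcal A=\{\mathbf A:\|\mathbf A\|_F\le r\}.$$

Since $\hat\theta_f(\mathbf 0,\mathbf A)=\ln2<1$, the learner's best responses lie in the interior of $\mathcal W$. An equilibrium point exists by [12, Theorem 1]. The *gap* of a pair of actions is the maximum of the Nikaido-Isoda function,

$$\hat\theta_f(\mathbf w,\mathbf A)-\min_{\mathbf w'\in\mathcal W}\hat\theta_f(\mathbf w',\mathbf A)+\hat\theta_g(\mathbf w,\mathbf A)-\min_{\mathbf A'\in\mathcal A}\hat\theta_g(\mathbf w,\mathbf A').$$

An *$\epsilon$-equilibrium* is a pair with gap at most $\epsilon$. We call a problem *$C$-bounded* if all $\|\mathbf x_i\|\le1$, every coordinate is a rational number with at most $C\log_2 n$ bits, and $\rho_f,\rho_g,\epsilon\in[n^{-C},1]$.

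The sample is stored on a fixed number $k\ge2$ of nodes. Instance $i$ is given to a nonempty set $S_i$ of nodes. These sets and all parameters are public. The nodes have shared randomness and unlimited computing power, and they may broadcast messages in any number of rounds. At the end, one node outputs a pair $(\mathbf w,\mathbf A)$. The cost of a protocol is the worst-case total number of bits.

## 3 Analysis of Equilibrium Points

In this section, $c_-\ne c_+$. We construct games whose approximate equilibria solve a prescribed fixed-point problem in the plane.

A *circuit* has an input $\boldsymbol\xi\in\mathbb R^2$ and gates $u_1,\dots,u_D$. Gate $g$ has a list of *pieces* $L_{gi}$. These are affine functions of $\boldsymbol\xi,u_1,\dots,u_{g-1}$, and one of them is the zero function. The gate computes

$$u_g=\max_i L_{gi}\quad(\textit{hard gate})\qquad\text{or}\qquad u_g=\log_2\sum_i2^{L_{gi}}\quad(\textit{soft gate}).$$

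The output $\mathbf s(\boldsymbol\xi)$ consists of two affine functions $O_1,O_2$ of the input and the gates. The circuit has *size* $B$, a power of two, if it has at most $B$ pieces and, in each piece and output, the coefficients are multiples of $1/B$ whose absolute values sum to at most $B$. The constant term counts as a coefficient.

### 3.1 A System in Four Dimensions

We first study the equations that the first four coordinates of an equilibrium will satisfy. Let $Q=[-2,2]\times[3,7]$ and

$$K_f=c_-+2c_+,\qquad K_g=c_+(2c_-+c_+),\qquad b=\frac{K_g+c_-}{K_f+1},$$

$$\kappa=\frac{2\ln2}{3}(c_--b)=\frac{2\ln2}{3}\cdot\frac{c_-^2-c_+^2}{K_f+1}\ne0 .$$

The inequality $\kappa\neq0$ is the only place where we need unequal costs. For $\mathbf w,\mathbf v,\mathbf p,\mathbf q\in\mathbb R^4$ and $\mathbf s\in Q$, consider

$$v_j=\ln2,\quad q_j=bp_j+\kappa s_j\quad(j=1,2),\qquad (p_3,q_3,p_4,q_4)=(1,c_-,-1,c_+), \tag{1}$$

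$$\mathbf w=-\alpha\mathbf p,\quad \mathbf v=\mathbf w-\beta\mathbf q,\qquad\text{where } \alpha=\frac1{1-\gamma\,\mathbf p^\mathsf T\mathbf q},\quad\beta=\gamma\|\mathbf w\|^2. \tag{2}$$

We write $\boldsymbol\xi=(v_3,v_4)/\ln2$.

**Lemma 1.** *Let $C_0,\gamma>0$ satisfy $\gamma C_0^2\le\frac12$. There are $\delta>0$ and a circuit $\mathrm{dec}$ with four hard gates that have the following property. If $\mathbf s\in Q$ and four vectors of norm at most $C_0$ satisfy Equations 1 and 2 up to error $\delta$, then $\|\mathrm{dec}(\boldsymbol\xi)-\mathbf s\|\le\frac1{20}$.*

*Proof.* We first show that $\boldsymbol\xi$ determines $\mathbf s$ among the exact solutions. We have $\alpha\in[\frac23,2]$ and $w_4=-w_3=\alpha$, so $\beta>0$. The equations

$$v_3=-\alpha-c_-\beta,\qquad v_4=\alpha-c_+\beta$$

determine $\alpha$ and $\beta$. Hence they determine $\|\mathbf w\|^2=\beta/\gamma$ and

$$\mathbf v^\mathsf T\mathbf w=\|\mathbf w\|^2(1+\alpha\gamma\,\mathbf p^\mathsf T\mathbf q)=\alpha\|\mathbf w\|^2 .$$

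Since $v_1=v_2=\ln 2$, we obtain $w_1+w_2$ and $w_1^2+w_2^2$, and thus the unordered pair $\{w_1,w_2\}$. Equations 1 and 2 also give

$$\beta\kappa s_j=(1+b\beta/\alpha)\,w_j-\ln2\qquad(j=1,2).$$

This determines $\{s_1,s_2\}$, and $s_1<s_2$ holds on $Q$.

The exact solutions form a compact set, so the induced map $\boldsymbol\xi\mapsto\mathbf s$ has a compact graph and is continuous. Differences of two maxima of affine functions form a vector lattice that contains the affine functions. By the Stone-Weierstrass theorem, two such differences approximate the map within $\frac1{40}$, and their coefficients can be taken dyadic. Each maximum needs one hard gate, because $\max_iL_i=L_1+\max_i(L_i-L_1)$. This defines $\mathrm{dec}$.

If no suitable $\delta$ existed, a sequence of counterexamples with errors tending to zero would have a limit point. That point would be an exact solution with decoding error at least $\frac1{20}$, a contradiction. ∎

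### 3.2 Encoding a Circuit as a Sample

Consider a circuit of size $B$ with $D$ soft gates whose output always lies in $Q$. We set $m=D+4$ and

$$\omega=B^{-(D+2)},\qquad \sigma=\omega^{D+1},\qquad T=\sigma^{-2},\qquad \nu_g=\log_2(T/\omega^g),\qquad t_g=v_{4+g}/\sigma .$$

The numbers $\nu_g$ are integers of order $\log B$. To every piece or output $L=l_0+l_1\xi_1+l_2\xi_2+\sum_gl'_gu_g$ we assign the linear form

$$\tilde L(\mathbf v)=l_0v_1+l_1v_3+l_2v_4+\sum_gl_g't_g .$$

We specify each instance by its score, which is a linear form in $\mathbf v$. The sample has five parts.

1. *Sensors.* There is one ham instance with score $2v_3/T$ and one spam instance with score $2v_4/T$.
2. *Anchors.* For $j=1,2$, there are $3c_+$ ham instances with score $-v_j$, $2c_-+c_+$ spam instances with score $v_j$, and $c_-+2c_+$ spam instances with score $-v_j$.
3. *Outputs.* For $j=1,2$, let $z_j=v_j+\tilde O_j(\mathbf v)/T$. There is one ham instance with score $z_j$, and there are two with score $-z_j$.
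4. *Loads.* For each gate, there is one ham instance with score $2\omega^gt_g/T$.
5. *Pieces.* For each piece, there is one ham instance with score $z_{gi}=\tilde L_{gi}(\mathbf v)-t_g-\nu_gv_1$.

We take $\rho_f=1/(nT)$ and $\rho_g=\rho_f/\gamma$, with a constant $\gamma\le1$ to be chosen. After division by $\rho_f$ and $\rho_g$, respectively, the costs are

$$F(\mathbf v)+\tfrac12\|\mathbf w\|^2\quad\text{and}\quad\gamma G(\mathbf v)+\tfrac12\|\mathbf A\|_F^2, \tag{3}$$

where $F$ and $G$ are $T$ times the sums of the two players' losses.

Let $\phi(z)=\ell(z)+2\ell(-z)$. This strictly convex function has its minimum $\phi_*$ at $\ln2$, and $\phi''(\ln2)=\frac23$. Adding up the losses shows that the anchors and outputs with index $j$ contribute

$$T\big(K_f\phi(v_j)+\phi(z_j)\big)\ \text{ to }F\qquad\text{and}\qquad T\big(K_g\phi(v_j)+c_-\phi(z_j)\big)\ \text{ to }G. \tag{4}$$

Intuitively, both players want $v_j$ to be close to $\ln2$, but they weight the two terms differently. A displacement $z_j-v_j$ of order $1/T$ therefore changes the relation between their gradients by a constant. This lets the circuit influence the equilibrium, although its own coordinates are tiny.

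**Lemma 2.** *There are $\gamma$ and a circuit $\mathrm{dec}$ with four hard gates, depending only on $c_-,c_+,r$, and an exponent $C'$, depending only on $D$, such that the following holds for all sufficiently large $B$. Every $B^{-C'}$-equilibrium of the game above satisfies*

$$\|\mathrm{dec}(\boldsymbol\xi)-\mathbf s(\boldsymbol\xi)\|\le\tfrac1{20},\qquad\text{where }\boldsymbol\xi=(v_3,v_4)/\ln2 .$$

*Proof.* Asymptotic notation refers to $B\to\infty$ with $D,c_-,c_+,r$ fixed. It is uniform over circuits and approximate equilibria. Let $\mathbf p=\nabla F(\mathbf v)$ and $\mathbf q=\nabla G(\mathbf v)$.

Each cost in Equation 3 is 1-strongly convex in its player's action. In an $\epsilon$-equilibrium, each action is therefore within $\sqrt{2\epsilon/\rho_f}$ of the best response. On $\mathcal W\times\mathcal A$, the first and second derivatives of the costs are bounded by a power of $B$ whose exponent depends only on $D$. For $\epsilon=B^{-C'}$ with $C'$ large enough, the optimality conditions of the best responses thus give

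$$\mathbf w+(\mathbf I+\mathbf A)\mathbf p=o(1),\qquad \mathbf A=\Pi_{\mathcal A}(-\gamma\mathbf w\mathbf q^\mathsf T)+o(1), \tag{5}$$

where $\Pi_{\mathcal A}$ is the projection onto $\mathcal A$. Moreover, the learner's cost in Equation 3 is within $o(1)$ of its minimum.

*Step 1: the model is bounded.* Define

$$F_0=T\big(2(K_f+1)\phi_*+(D+2)\ln2\big),$$

$$R(\mathbf v)=T\sum_{j=1}^2\big[K_f(\phi(v_j)-\phi_*)+\phi(z_j)-\phi_*\big]\ge0 .$$

Since $\ell(z)\ge\ln2+z/2$, the sensors contribute at least $2T\ln2-|v_3|-|v_4|$ to $F$. The zero piece of gate $g$ has score $-t_g-\nu_gv_1$. If this score is nonnegative, the piece contributes at least $T\ln2$. Otherwise, the load of gate $g$ contributes at least $T\ln2-\omega^g\nu_g|v_1|$. All losses are nonnegative, so for large $B$,

$$F(\mathbf v)\ge F_0+R(\mathbf v)-2\|\mathbf v\| .$$

Define $\mathbf v^\circ$ by $v_1=v_2=\ln2$, $v_3=v_4=0$, and $t_g=u_g(\mathbf 0)\ln2=O(B^g)$. At this point, $T\sum_ie^{z_{gi}}=\omega^g$ for every gate. Since $\ell(z)\le e^z$, the pieces contribute $o(1)$. Each load contributes $T\ln2+o(1)$. Finally, $R(\mathbf v^\circ)=O(1/T)$ because $\mathbf s(\mathbf 0)\in Q$. Hence $F(\mathbf v^\circ)\le F_0+o(1)$, and $\|\mathbf v^\circ\|\le1$ for large $B$.

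The learner can obtain $\mathbf v^\circ$ by playing $(\mathbf I+\mathbf A^\mathsf T)^{-1}\mathbf v^\circ$, which has norm at most $1/(1-r)$. Using $\|\mathbf v\|\le2\|\mathbf w\|$, we get

$$R(\mathbf v)+\tfrac12\|\mathbf w\|^2-4\|\mathbf w\|\le\frac1{2(1-r)^2}+o(1).$$

Thus $\|\mathbf w\|$, $\|\mathbf v\|$, and $R(\mathbf v)$ are eventually bounded in terms of $r$ alone. By Equation 5, so is $\|\mathbf p\|$. The bound on $R$ and $T=\sigma^{-2}$ imply

$$v_j=\ln2+O(\sigma),\qquad z_j=\ln2+O(\sigma),\qquad\phi'(z_j)=O(\sigma)\qquad(j=1,2). \tag{6}$$

*Step 2: the gates are evaluated correctly.* Let $\mu_g=T\sum_i\ell'(z_{gi})>0$. Differentiating $F$ with respect to $t_g$ yields

$$\sigma p_{4+g}=2\omega^g\ell'(2\omega^gt_g/T)-\mu_g+O\Big(B\sum_{g'>g}\mu_{g'}\Big)+O(B\sigma).$$

The last term comes from the outputs and uses Equation 6. The left side is $O(\sigma)$. The first term on the right is $\omega^g(1+O(\sigma))$, because $t_g=O(1/\sigma)$. Since $\sigma\le\omega^{g+1}$, induction from $g=D$ downward gives

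$$\mu_g=\omega^g(1+O(B\omega)). \tag{7}$$

In particular, $\ell'(z_{gi})\le1/T$, and so $e^{z_{gi}}=\ell'(z_{gi})(1+O(1/T))$. By Equation 6, $Te^{-\nu_gv_1}=\omega^g(1+O(\sigma\log B))$. Substituting both estimates into Equation 7 and taking logarithms, we find

$$t_g=\ln\sum_ie^{\tilde L_{gi}(\mathbf v)}+O(B\omega).$$

Equation 6 also gives $\tilde L(\mathbf v)=L(\boldsymbol\xi,\mathbf t/\ln2)\ln2+O(B\sigma)$. The numbers $t_g/\ln2$ therefore satisfy the gate equations up to $O(B\omega)$. Gates and outputs are $B$-Lipschitz in the maximum norm, so induction from $g=1$ upward gives $t_g/\ln2=u_g(\boldsymbol\xi)+O(B^g\omega)$. With $\mathbf s=\mathbf s(\boldsymbol\xi)$, it follows that

$$\tilde O_j(\mathbf v)=s_j\ln2+O(1/B),\qquad v_{4+g}=O(\sigma B^g)=o(1). \tag{8}$$

*Step 3: Equation 1 holds up to $o(1)$.* In the first four coordinates of $\mathbf p$ and $\mathbf q$, the pieces contribute $O(B\omega)$ by Equation 7. The derivatives of the forms $\tilde O_j$ contribute $O(B\sigma)$. The sensors therefore give $(p_3,q_3,p_4,q_4)=(1,c_-,-1,c_+)+o(1)$.

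Let $f_j=T\phi'(v_j)$. By the mean value theorem and Equations 6 and 8, $T\phi'(z_j)=f_j+\frac{2\ln2}3s_j+o(1)$. Equation 4 yields

$$p_j=(K_f+1)f_j+\tfrac{2\ln2}3s_j+o(1),\qquad q_j=(K_g+c_-)f_j+c_-\tfrac{2\ln2}3s_j+o(1).$$

Eliminating $f_j$ gives $q_j=bp_j+\kappa s_j+o(1)$.

Only ham instances involve the coordinates $i>4$, so $q_i=c_-p_i$ there. Consequently, $\mathbf w,\mathbf v,\mathbf p,\mathbf q$ eventually have norm at most some $C_0\ge1$ that depends only on $c_-,c_+,r$. Steps 1 to 3 used only the learner's cost, which does not involve $\gamma$.

*Step 4: Equation 2 holds up to $o(1)$.* Choose a power of two $\gamma$ with $\gamma C_0^2\le r/2$. The projection in Equation 5 is then inactive, and $\mathbf A=-\gamma\mathbf w\mathbf q^\mathsf T+o(1)$. Substituting this into the first part of Equation 5 and into the definition of $\mathbf v$ gives

$$\mathbf w=-\alpha\mathbf p+o(1),\qquad\mathbf v=\mathbf w-\beta\mathbf q+o(1),$$

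with $\alpha$ and $\beta$ formed from the full vectors. For $i>4$, this reads $v_i=-(\alpha+c_-\beta)p_i+o(1)$. Since $\alpha\ge\frac23$, Equation 8 shows that $p_i$, $q_i$, and $w_i$ are $o(1)$. The first four coordinates thus satisfy Equations 1 and 2 up to $o(1)$, and Lemma 1 applies. ∎

## 4 A Lower Bound on Communication

We now construct a circuit with a constant number of gates whose approximate fixed points are hard to find. We start from the following known result.

**Lemma 3 (Göös and Rubinstein [11, Lemmas 3 and 4]).** *There are a constant $d$, a finite alphabet $\Sigma$, a function $\Gamma:\Sigma^2\to\{0,1\}$ and, for infinitely many $N$, a directed graph $H=(\{1,\dots,N\},E)$ of degree at most $d$, such that the following problem has randomized communication complexity at least $N/(\log N)^{O(1)}$. Alice and Bob hold $\mathsf a,\mathsf b\in\Sigma^E$, respectively. Edge $e$ is present if $\Gamma(\mathsf a_e,\mathsf b_e)=1$. They must find a vertex $i$ at which out-degree minus in-degree differs from $1$ if $i=1$, and from $0$ otherwise.*

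Every such vertex solves the End-of-Line problem as defined in [11], so their bound applies to this formulation. We add a vertex $0$ and an edge $(0,1)$ that is always present. Let $\Delta_i$ be out-degree minus in-degree in the resulting graph. The task is to find $i\ge1$ with $\Delta_i\ne0$.

### 4.1 A Planar Map

Let $h(t)=\min\{1,\max\{0,\frac12+2t\}\}$, which takes integer values for $|t|\ge\frac14$. For $\boldsymbol\eta\in\mathbb R^2$, set

$$X=(N+1)(4\eta_1-1),\qquad Y=(N+1)(4\eta_2-1).$$

Let $h_0=h(\eta_1)$ and $h_i=h(X-i)$ for $1\le i\le N$. We define

$$\psi_{ij}=\min\{h_i,h(Y-i)\}-\min\{h_j,h(Y-i)\},$$

$$\Theta=\sum_{(i,j)\text{ present}}\psi_{ij},\qquad\Phi(\boldsymbol\eta)=(\sin2\pi\Theta,\ \cos2\pi\Theta).$$

The sum $\Theta$ depends on the whole graph. We will see that, at any given point, its fractional part depends on only a constant number of edges.

**Lemma 4.** *If $\|\Phi(\boldsymbol\eta)-\boldsymbol\eta\|\le\frac15$, then the integer nearest to $X$ is a vertex $i\ge1$ with $\Delta_i\ne0$.*

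*Proof.* If $\eta_1\le-\frac14$, $\eta_1\ge\frac12$, or $\eta_2\le0$, then all $\psi_{ij}$ vanish. In these cases $\Phi=(0,1)$ has distance at least $\frac14$ from $\boldsymbol\eta$. Hence $-\frac14<\eta_1<\frac12$ and $\eta_2>0$. Since $\|\boldsymbol\eta\|\ge\frac45$, we have $\eta_2>\frac35$. Thus $Y\ge N+1$, and

$$\Theta=h_0+\sum_{i\ge1}\Delta_ih_i .$$

Suppose that $|\eta_1|\le\frac14$. Then $\Theta=\frac12+2\eta_1$ and $\Phi=-(\sin4\pi\eta_1,\cos4\pi\eta_1)$. For $|\eta_1|\le\frac18$, we get $\Phi_2\le0$. For $\frac18\le|\eta_1|\le\frac14$, we get $|\Phi_1-\eta_1|=|\eta_1|+\sin4\pi|\eta_1|\ge\frac14$ by concavity. Both contradict the hypothesis.

Therefore $\eta_1>\frac14$, which implies $h_0=1$ and $\Phi\ne(0,1)$. Some term $\Delta_ih_i$ is then not an integer, so $\Delta_i\ne0$ and $|X-i|<\frac14$. ∎

### 4.2 A Circuit for the Map

We encode the symbols of $\Sigma$ in binary and number the edges $1,\dots,M$, where $M\le dN$. Each party's input then consists of a constant number of *tables* $\tau\in\{0,1\}^M$. A *$J$-sharing* of a table consists of bits $\tau_{e,1},\dots,\tau_{e,J}$ with parity $\tau_e$, for every $e$.

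**Lemma 5.** *Fix a circuit $\mathrm{dec}$ with four hard gates, and write $\boldsymbol\eta=\mathrm{dec}(\boldsymbol\xi)-(0,5)$. For large $N$ and $J\le N$, there is a circuit with only soft gates such that*

$$\|\mathbf s(\boldsymbol\xi)-(0,5)-\Phi(\boldsymbol\eta)\|\le\tfrac1{20}\qquad\text{for all }\boldsymbol\xi\in\mathbb R^2 .$$

*It has $D$ gates, between $N$ and $O(NJ)$ pieces, and size $N^{O(1)}$, where $D$ and the exponent are absolute constants. It uses a constant number of arbitrary $J$-sharings of the tables. Each share occurs in exactly one piece, no piece contains two shares, and nothing else depends on the parties' inputs.*

*Proof.* We first allow hard gates. The maximum or minimum of two values takes one gate. A continuous piecewise linear function of one variable with $j$ breakpoints takes two gates and $O(j)$ pieces, since it is a difference of two convex piecewise linear functions. In particular, any public integer table can be evaluated exactly at an integer address by linear interpolation.

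*Reading a shared table.* Let $a$ be a previously computed address, and let $\Lambda=8MJ$. Use a soft gate with the pieces $0$ and

$$\Lambda(2ea-e^2)+\tau_{e,l}\qquad(1\le e\le M,\ 1\le l\le J).$$

Note that $2ea-e^2=a^2-(a-e)^2$. If $a\in\{1,\dots,M\}$, the value of the gate is therefore

$$\Lambda a^2+\log_2\Big(J+\sum_l\tau_{a,l}+\delta\Big),\qquad0\le\delta\le(1+2MJ)2^{-\Lambda}\le\tfrac14 .$$

Subtract $\Lambda a^2$ using a public table. Then apply a piecewise linear function that equals $i\bmod2$ on $[\log_2(J+i),\log_2(J+i+\frac14)]$ for $0\le i\le J$. These intervals are $\Omega(1/J)$ apart, so dyadic ramps of slope $O(J)$ fit between them. The result is exactly $\tau_a$. Every such lookup uses its own sharing.

*Computing $\Theta$ modulo one.* Clip $X$ and $Y$ to $[0,N+1]$, obtaining $\bar X$ and $\bar Y$. This does not change $h(X-i)$ or $h(Y-i)$ for $1\le i\le N$. Let $\mathrm{st}$ be the continuous staircase that equals $i$ on $[i-\frac7{16},i+\frac7{16}]$ for $0\le i\le N+1$ and is linear in between. We make five copies of the following computation, with offsets $\vartheta\in\{0,\pm\frac18,\pm\frac14\}$.

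Compute $i_0=\mathrm{st}(\bar X+\vartheta)$ and $j_0=\mathrm{st}(\bar Y+\vartheta)$. Call the copy *good* if both arguments lie on flat parts of the staircase. Each of $\bar X$ and $\bar Y$ spoils at most one copy, so at least three copies are good. In a good copy, $i_0$ and $j_0$ are integers within $\frac{11}{16}$ of $\bar X$ and $\bar Y$. Hence $\psi_{ij}$ is an integer for every edge of $H$ that is incident to neither $i_0$ nor $j_0$.

At most $2d$ edges of $H$ remain. Public tables, addressed by $i_0$ and $j_0$, supply their numbers and endpoints, together with flags that switch off unused slots. Duplicates are switched off using $\min\{1,|e-e'|\}$. For each slot, shared lookups give $\mathsf a_e$ and $\mathsf b_e$. A fixed Boolean formula, evaluated with $\min$, $\max$, and $t\mapsto1-t$, then gives a bit $\zeta$ that indicates whether the slot is switched on and its edge is present. The slot contributes

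$$\zeta\psi_{ij}=\max\{-\zeta,\min\{\zeta,\psi_{ij}\}\}.$$

Adding these contributions and $\psi_{01}$, a good copy obtains a number in $[-2d-1,2d+1]$ that is congruent to $\Theta$ modulo one.

*Computing $\Phi$.* Apply fixed piecewise linear approximations of $\sin2\pi t$ and $\cos2\pi t$ with error at most $\frac1{100}$ on this range. In each coordinate, take the median of the five copies, which is a fixed expression in $\min$ and $\max$. Since three copies are good, the median also has error at most $\frac1{100}$. Finally, add $(0,5)$.

The circuit so far has an absolute number $D$ of gates and size $B_0=N^{O(1)}$. It has $O(NJ)$ pieces, and the staircases alone have at least $N$.

*Removing the hard gates.* Replace each hard gate with $1/\Lambda'$ times the soft gate with pieces $\Lambda'L_{gi}$, where $\Lambda'=B_0^{D+1}$. For fixed arguments, this changes the value of the gate by at most $(\log_2B_0)/\Lambda'$. The outputs change by $O(B_0^D\log B_0/\Lambda')=o(1)$, uniformly in $\boldsymbol\xi$. The new circuit has size $B_0\Lambda'$. ∎

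### 4.3 Randomly Allocated Data

We can now state our conditions on the game and on the allocation.

**Assumption 1.** *The cost factors, the budget, and the allocation satisfy the following properties.*

1. *The cost factors $c_-\ne c_+$ and the budget $r\in(0,1)$ are fixed.*
2. *The sets $S_i$ are drawn independently from a fixed distribution, and independently of the sample.*
3. *For some $\lambda>0$, the nodes can be divided into two groups such that each group contains $S_i$ with probability at least $\lambda$.*

**Theorem 1.** *There are absolute constants $m$ and $C$ such that, under Assumption 1, the following holds for infinitely many $n$. Any protocol that finds an $\epsilon$-equilibrium with probability at least $\frac23$ on every $C$-bounded problem with $n$ instances in $\mathbb R^m$ communicates at least $n/(\log n)^{O(1)}$ bits. The probability is over the allocation and the protocol's randomness.*

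The ratio of the cost factors may be arbitrarily close to one, and the budget may be arbitrarily small. The allocation may send each instance to one uniformly random node. It may also create overlapping batches, as recommended in [12], by sending each instance to a uniformly random set of any given size up to $k/2$.

*Proof.* Alice and Bob solve the problem of Lemma 3. Take $\mathrm{dec}$ from Lemma 2 and $J=\lceil3\lambda^{-1}\ln N\rceil$. The circuit of Lemma 5 has its output in $Q$, so Section 3.2 turns it into a game. This game has dimension $m=D+4$ and sample size $N\le n=O(N\log N)$. Let $\epsilon=B^{-C'}$.

By Lemmas 2 and 5, every $\epsilon$-equilibrium yields a point $\boldsymbol\eta$ with $\|\Phi(\boldsymbol\eta)-\boldsymbol\eta\|\le\frac1{10}$. By Lemma 4, it yields a vertex $i\ge1$ with $\Delta_i\ne0$. This decoding uses no private information.

To obtain $\|\mathbf x_i\|\le1$, divide all instances by a suitable power of two $Z=N^{O(1)}$, and divide $\rho_f$ by $Z^2$. The substitution $\mathbf w\mapsto Z\mathbf w$ identifies the two games. The resulting problem is $C$-bounded for an absolute constant $C$ and all large $N$.

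Alice and Bob each simulate one group of nodes. They draw the allocation with shared randomness. For each entry of each sharing, they look for the first share whose instance is stored only in the group of the table's owner. There are $O(N)$ entries, so all these shares exist except with probability $O(N)(1-\lambda)^J=o(1)$. All other shares are public uniform bits, and the owner sets the distinguished share to obtain the correct parity. Each party now knows every instance that its nodes hold.

For every allocation on which this succeeds, the shares are uniformly distributed subject to their parities. The joint distribution of sample and allocation is therefore within $o(1)$, in total variation, of one in which the two are independent. Hence the simulated protocol succeeds with probability at least $\frac23-o(1)$.

A proposed vertex can be announced and checked with $O(\log N)$ bits. Two independent runs thus solve the problem of Lemma 3 with probability at least $\frac23$. The protocol must cost at least $N/(\log N)^{O(1)}=n/(\log n)^{O(1)}$ bits. ∎

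## 5 Finding Equilibrium Points with Little Communication

We compare Theorem 1 with three closely related tasks. One of them uses the *instance-wise model* of [5] with its squared-distance regularizer, to which we add the budget $r$. Here the data generator chooses vectors $\boldsymbol\delta_i$ with $\|\boldsymbol\delta_i\|\le r$. The scores are $\mathbf w^\mathsf T(\mathbf x_i+\boldsymbol\delta_i)$, and the regularization term is $\frac{\rho_g}{2n}\sum_i\|\boldsymbol\delta_i\|^2$. Each node outputs $\mathbf w$ and the perturbations of its own instances.

**Theorem 2.** *Fix $m,k,C,r,c_-,c_+$. For $C$-bounded problems and any allocation, there are deterministic protocols for the following tasks.*

1. *Regularized logistic regression, either player's best response, and the gap of a given pair can be computed to additive accuracy $\epsilon$ with $O(\log^2n)$ bits.*
2. *If $c_-=c_+$, an $\epsilon$-equilibrium can be found with $O(\log^3n)$ bits.*
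3. *If $c_-=0$, an $\epsilon$-equilibrium of the instance-wise model can be found with $O(\log^3n)$ bits.*

In the last two cases, the game reduces to a family of convex problems and one scalar equation, which can be solved by bisection.

*Proof. Part 1.* An average of polynomially bounded per-instance terms can be computed to any inverse polynomial accuracy with $O(\log n)$ bits. Each instance is counted by the first node that holds it. In fixed dimension, the ellipsoid method [13] minimizes a convex function with polynomially bounded gradient over a product of polynomially bounded balls, to inverse polynomial accuracy, with $O(\log n)$ approximate evaluations of value and gradient. This proves part 1.

*Common part of 2 and 3.* Let $\bar F(\mathbf v)=\frac1n\sum_i\ell_f(\mathbf v^\mathsf T\mathbf x_i,y_i)$. Its gradient has norm at most $1$ and is $\frac14$-Lipschitz. If $\|\nabla\bar F(\mathbf 0)\|^2\le2\rho_f\epsilon$, the zero actions form an $\epsilon$-equilibrium. After one approximate evaluation, we may therefore assume $\|\nabla\bar F(\mathbf 0)\|^2\ge\rho_f\epsilon$.

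In each case, we will define a function $\chi$ on $[t_0,2/\rho_f]$, where $t_0$ is a sufficiently small inverse polynomial. It will change sign, satisfy

$$|\chi(t)-\chi(t')|\le n^{O(1)}|t-t'|^{1/2}, \tag{9}$$

and be computable to inverse polynomial accuracy by one convex minimization. Bisection then makes $|\chi(t)|$ smaller than any prescribed inverse polynomial in $O(\log n)$ steps. Indeed, it can stop when the estimate of $\chi$ is small, and otherwise the sign of the estimate is reliable.

At such a $t$, we will exhibit a pair in which the data generator plays a best response and the learner's gradient has norm $|\chi(t)|$. The learner's cost is then within $\chi(t)^2/(2\rho_f)$ of its minimum. In particular, that cost is below $1$, so $\mathbf w\in\mathcal W$. The gap is $n^{O(1)}$-Lipschitz, so it suffices to compute a feasible approximation of the pair.

*Part 2.* Let $c=c_-=c_+$ and $\bar{\mathbf x}_+=\frac1n\sum_{i:y_i=1}\mathbf x_i$. Since $\ell(z)=\ell(-z)+z$, the data generator's average loss is $c\bar F(\mathbf v)+c\,\bar{\mathbf x}_+^\mathsf T\mathbf v$. Minimize the convex function

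$$P_t(\mathbf u,\mathbf a)=c\bar F(t(\mathbf u+\mathbf a))+ct\,\bar{\mathbf x}_+^\mathsf T\mathbf a+\tfrac{\rho_g}2\|\mathbf a\|^2$$

over $\|\mathbf u\|\le1$ and $\|\mathbf a\|\le r$. At a minimizer, let $\mathbf p=\nabla\bar F(t(\mathbf u+\mathbf a))$ and

$$\chi(t)=\rho_ft+\mathbf a^\mathsf T\mathbf p-\|\mathbf p\| .$$

By convexity and smoothness of $\bar F$, every feasible $(\mathbf u',\mathbf a')$, with corresponding gradient $\mathbf p'$, satisfies

$$P_t(\mathbf u',\mathbf a')-\min P_t\ge2c\|\mathbf p'-\mathbf p\|^2+\tfrac{\rho_g}2\|\mathbf a'-\mathbf a\|^2 .$$

Thus $\mathbf p$ and $\mathbf a$ are unique and can be approximated by minimizing $P_t$. Since $P_t$ is $n^{O(1)}$-Lipschitz in $t$, the same inequality gives Equation 9. We have $\chi(2/\rho_f)\ge1-r>0$. We also have $\chi(t_0)\le\rho_ft_0-(1-r)\|\mathbf p\|<0$, because at $t_0$ the vector $\mathbf p$ is within $t_0/2$ of $\nabla\bar F(\mathbf 0)$.

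If $|\chi(t)|\le\rho_ft_0/2$, then $\|\mathbf p\|\ge\rho_ft_0/4$. Optimality then forces $\mathbf u=-\mathbf p/\|\mathbf p\|$, so $\mathbf u$ can be approximated as well. Set $\mathbf w=t\mathbf u$ and $\mathbf A=\mathbf u\mathbf a^\mathsf T$. Any matrix $\mathbf A'$ affects the scores only through $\mathbf a'=\mathbf A'^\mathsf T\mathbf u$, and $\|\mathbf a'\|\le\|\mathbf A'\|_F$. Since $\mathbf a$ minimizes $P_t(\mathbf u,\cdot)$, the matrix $\mathbf A$ is a best response. The learner's gradient is $\rho_f\mathbf w+\mathbf p+\mathbf A\mathbf p=\chi(t)\mathbf u$.

*Part 3.* Given $t$ and $\mathbf w$, let $a_i$ minimize $c_{y_i}\ell(\mathbf w^\mathsf T\mathbf x_i-ta)+\frac{\rho_g}2a^2$ over $|a|\le r$. With $z_i=\mathbf w^\mathsf T\mathbf x_i-ta_i$, optimality gives

$$a_i=\min\{r,\ tc_{y_i}\ell'(z_i)/\rho_g\}.$$

Thus $z_i+ta_i$ is an increasing function of $z_i$ with slope at least one. It follows that $z_i$ increases with $\mathbf w^\mathsf T\mathbf x_i$, and that $z_i$ and $a_i$ are $n^{O(1)}$-Lipschitz in $(t,\mathbf w)$. Therefore

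$$\mathbf p=\frac1n\sum_i\ell_f'(z_i,y_i)\,\mathbf x_i$$

is the gradient of a convex function $H_t(\mathbf w)$ with $H_t(\mathbf 0)=0$, which is an average of per-instance terms. Minimize $H_t(\mathbf w)+\frac{\rho_f}4\|\mathbf w\|^2$ over $\|\mathbf w\|\le t$. At the minimizer, let

$$\chi(t)=\rho_ft-\frac1n\sum_ia_i\ell_f'(z_i,y_i)-\|\mathbf p\| .$$

In the variable $\mathbf u=\mathbf w/t$, the objective is $\rho_ft_0^2/2$-strongly convex and $n^{O(1)}$-Lipschitz in $t$. This gives computability and Equation 9.

Since $c_-=0$, we have $a_i=0$ for ham. For spam, $a_i\ge0$ and $\ell_f'<0$. Hence $\chi(t)\ge\rho_ft-\|\mathbf p\|$, and $\chi(2/\rho_f)>0$. Moreover, $\chi(t_0)\le n^{O(1)}t_0-\|\nabla\bar F(\mathbf 0)\|<0$.

The optimality condition is $\mathbf p=-\nu\mathbf w$ for some $\nu\ge\rho_f/2$, with equality if $\|\mathbf w\|<t$. If $|\chi(t)|<\rho_ft/2$, then $\|\mathbf p\|>\rho_ft/2$, which forces $\|\mathbf w\|=t$. The perturbations $\boldsymbol\delta_i=-a_i\mathbf u$ are then a best response, and the learner's gradient is $\chi(t)\mathbf u$. ∎

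## 6 Conclusion

We have determined, up to polylogarithmic factors, the worst-case communication needed to solve logistic prediction games with a bounded linear transformation, in sufficiently large fixed dimension and to inverse polynomial accuracy. It is polylogarithmic in the sample size when the data generator's cost factors are equal, and nearly linear otherwise. In the latter case, neither better aggregation, nor further rounds, nor the random overlap allowed by Assumption 1 saves more than a polylogarithmic factor over broadcasting the sample. For a data generator who cares only about spam, the linear transformation causes the difficulty, since the instance-wise model admits a polylogarithmic protocol.

The lower bound concerns the empirical game on constructed samples, with weak regularization and a budget $r<1$. It makes no claim about statistical accuracy, about unbounded transformations, or about games that satisfy the regularization condition of [12].
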